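# A SHORT PROOF OF QUANTITATIVE STABILITY FOR STOCHASTIC GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Liu, Römisch and Xu on the stability of a stochastic generalized equation under a change of the probability measure. As in their work, the decision set is compact, and the random mapping is upper semi-continuous and integrably bounded, with nonempty compact convex values in a Euclidean space. One Hahn–Banach argument, which goes back to Strassen and is given in full, replaces all the results on set-valued integration used in the original proof. The deterministic term need only have a closed graph, and the factor 2 in the growth function estimate can be replaced by any number larger than 1.

**Key words.** Stochastic generalized equations, stability analysis, Aumann's integral, Hahn–Banach theorem, metric regularity

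**AMS subject classifications.** 90C15, 90C31, 28B20.

## 1. Introduction.

This paper concerns the stochastic generalized equation (SGE)

$$0\in \mathbb E_P[\Gamma(x,\xi)]+\mathcal G(x), \tag{1.1}$$

in which $x$ ranges over a nonempty compact subset $\mathcal X$ of a Banach space and $P$ is a Borel probability measure on $\Xi\subseteq\mathbb R^d$. The values of $\Gamma:\mathcal X\times\Xi\to2^Y$ and $\mathcal G:\mathcal X\to2^Y$ are subsets of a Euclidean space $Y$. The expectation is Aumann's integral [1]: it consists of the vectors $\mathbb E_P[\psi]$, where $\psi$ is integrable and $\psi(\xi)\in\Gamma(x,\xi)$ almost surely. Replacing $P$ by another probability measure $Q$ gives

$$0\in \mathbb E_Q[\Gamma(x,\xi)]+\mathcal G(x). \tag{1.2}$$

We write $S(P)$ and $S(Q)$ for the solution sets of (1.1) and (1.2).

Liu, Römisch and Xu [5, Theorem 3.1] bounded the deviation of $S(Q)$ from $S(P)$ in terms of a distance $\mathscr D(Q,P)$ generated by the support functions of $\Gamma$. Their proof uses a Fatou lemma for set-valued mappings [3, Theorem 2.8], the interchange of support functions with Aumann's integral [6, Proposition 3.4], and Hörmander's formula [2, Theorem II-18]. To apply that formula they also need the integrals to be compact and convex. Unbounded values of $\mathcal G$ are handled by truncation.

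Related results on perturbed deterministic equations were given by Xu [10] and Royset [7]. Shapiro and Xu [8] treated empirical measures. Recently Le [4] proved qualitative stability along weakly convergent sequences of measures, assuming joint outer semi-continuity and a superlinear integrability condition. That argument also uses the interchange formula, Hörmander's formula and compactness of the integral.

Here we prove all three parts of [5, Theorem 3.1] without any of these results. We pass from $Q$ to $P$, and to limits in $x$, in scalar inequalities only. A selection with the required mean is constructed afterwards, by one lemma. No limit of selections is taken, so neither weak compactness nor a measurable selection theorem is needed. The truncation also disappears.

The lemma is a finite dimensional form, with an error term, of Strassen's disintegration theorem [9, Theorem 1], and its proof is the classical one. Estimating a residual and then applying a growth function is the scheme of [5]; see also [10]. Taking limits through support functions and bounded subsequences is also familiar; see [4]. Our contribution is to observe that Strassen's short argument supplies everything the stability theorem requires of Aumann's integral.

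Section 2 contains the definitions and the lemma. Section 3 proves the theorem and compares its statement with that of [5].

We use the notation $d(z,\mathcal C):=\inf_{z'\in\mathcal C}\|z-z'\|$, $\mathbb D(\mathcal C,\mathcal C'):=\sup_{z\in\mathcal C}d(z,\mathcal C')$ and $\|\mathcal C\|:=\sup_{z\in\mathcal C}\|z\|$, with $\inf\emptyset=+\infty$ and $\mathbb D(\emptyset,\mathcal C')=0$. The closed unit ball of $Y$ is $\mathcal B$, and $\mathbf 1_A$ is the indicator function of $A$.

## 2. Preliminary results.

The support function of a nonempty compact convex set $\mathcal C\subset Y$ is $\sigma(\mathcal C,u):=\max_{a\in\mathcal C}\langle u,a\rangle$. It is continuous and sublinear in $u$. By separation, $a\in\mathcal C$ if and only if $\langle u,a\rangle\le\sigma(\mathcal C,u)$ for all $u$.

We call a mapping $\Psi:\mathcal X\to2^Y$ *closed* if its graph is closed. Suppose that $\Psi$ has nonempty compact convex values. It is *upper semi-continuous* if, for each $x$ and $\epsilon>0$, we have $\Psi(x')\subset\Psi(x)+\epsilon\mathcal B$ for all $x'$ near $x$. In that case each real function $\sigma(\Psi(\cdot),u)$ is upper semi-continuous.

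### 2.1. Metric regularity.

DEFINITION 2.1. *Let $\Psi:\mathcal X\to2^Y$ and $0\in\Psi(x^*)$. We call $\Psi$ metrically regular at $x^*$ for $0$ with constant $\alpha$ if*

$$d(x,\Psi^{-1}(y))\le\alpha\,d(y,\Psi(x)) \tag{2.1}$$

*for all $x\in\mathcal X$ near $x^*$ and all $y$ near $0$. The regularity is strong if, in addition, some neighborhood of $x^*$ contains exactly one point of $\Psi^{-1}(y)$ for each $y$ near $0$.*

The regularity modulus is defined in [5] as the least such constant.

### 2.2. Selections with a prescribed mean.

We use the algebraic Hahn–Banach theorem: if $p$ is a finite sublinear function on a real vector space, then a linear functional dominated by $p$ on a subspace has a linear extension dominated by $p$ everywhere. From measure theory we use the scalar Radon–Nikodym theorem and, in Section 3, the scalar Fatou lemma.

LEMMA 2.2. (cf. [9, Theorem 1]) *Let $F:\Xi\to2^Y$ have nonempty compact convex values. Suppose that each $\sigma(F(\cdot),u)$ is measurable and that $\|F(\xi)\|\le\kappa(\xi)$ with $\kappa$ $P$-integrable. If $y\in Y$ and $\delta\ge0$ satisfy*

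$$\langle u,y\rangle\le\mathbb E_P[\sigma(F(\xi),u)]+\delta\|u\|,\quad\forall u\in Y, \tag{2.2}$$

*then $y\in\mathbb E_P[F(\xi)]+\delta\mathcal B$.*

*Proof.* Let $V$ be the vector space of measurable functions $v:\Xi\to Y$ taking finitely many values, and identify $Y$ with the constant functions. The function

$$p(v,w):=\mathbb E_P[\sigma(F(\xi),v(\xi))]+\delta\|w\|$$

is finite and sublinear on $V\times Y$. By (2.2), it dominates the linear functional $(u,u)\mapsto\langle u,y\rangle$ on the subspace $\{(u,u):u\in Y\}$. Extend this functional to a linear functional $\ell\le p$ on $V\times Y$.

For fixed $u$, the set function $A\mapsto\ell(\mathbf 1_Au,0)$ is finitely additive and bounded in absolute value by $\|u\|\int_A\kappa\,dP$. It is therefore a finite signed measure, absolutely continuous with respect to $P$. Let $\psi:\Xi\to Y$ have as coordinates the Radon–Nikodym densities obtained as $u$ runs through an orthonormal basis. Then $\psi$ is integrable, and for all $u$ and all measurable $A$,

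$$\int_A\langle u,\psi(\xi)\rangle\,dP=\ell(\mathbf 1_Au,0)\le\int_A\sigma(F(\xi),u)\,dP. \tag{2.3}$$

Hence, outside one null set, $\langle u,\psi(\xi)\rangle\le\sigma(F(\xi),u)$ for all $u$ in a countable dense set, and by continuity for all $u$. Thus $\psi(\xi)\in F(\xi)$ almost surely. Finally, taking $A=\Xi$ gives

$$\langle u,y-\mathbb E_P[\psi]\rangle=\ell(u,u)-\ell(u,0)=\ell(0,u)\le\delta\|u\|,\quad\forall u\in Y,$$

so $\|y-\mathbb E_P[\psi]\|\le\delta$. ∎

## 3. Stability of stochastic generalized equations.

Following [5], we measure the perturbation by

$$\mathscr D(Q,P):=\sup_{x\in\mathcal X,\ \|u\|\le1}\big(\mathbb E_Q[\sigma(\Gamma(x,\xi),u)]-\mathbb E_P[\sigma(\Gamma(x,\xi),u)]\big).$$

This definition presupposes that each $\sigma(\Gamma(x,\cdot),u)$ is measurable, and we assume no other measurability of $\Gamma$. The choice $u=0$ shows that $\mathscr D(Q,P)\ge0$. Below, $Q$ is any probability measure for which $\mathscr D(Q,P)$ is defined and finite.

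Put $\Phi(x):=\mathbb E_P[\Gamma(x,\xi)]+\mathcal G(x)$ for $x\in\mathcal X$, so that $S(P)=\Phi^{-1}(0)$. The growth function and its inverse are

$$R(t):=\inf_{x\in\mathcal X,\ d(x,S(P))\ge t}d(0,\Phi(x)),\qquad R^{-1}(s):=\inf\{t\ge0:R(t)\ge s\}. \tag{3.1}$$

In [5] the inverse is written as $\min\{t\ge0:R(t)=s\}$. Since $R$ is nondecreasing, this agrees with (3.1) whenever the minimum exists. Definition (3.1) also makes sense when it does not, for instance when $R$ jumps over $s$.

THEOREM 3.1. (cf. [5, Theorem 3.1]) *Let $\mathcal X$ be compact. Assume: (a) $\Gamma$ has nonempty compact convex values in the Euclidean space $Y$; (b) each $\Gamma(\cdot,\xi)$ is upper semi-continuous, and $\|\Gamma(x,\xi)\|\le\kappa(\xi)$ on $\mathcal X\times\Xi$ with $\kappa$ $P$-integrable; (c) $\mathcal G$ is closed. Then:*

*(i) $R(\epsilon)>0$ for all $\epsilon>0$, and $R^{-1}(s)\to0$ as $s\downarrow0$. For every $c>1$, and in particular for $c=2$,*

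$$\mathbb D(S(Q),S(P))\le R^{-1}(c\,\mathscr D(Q,P)). \tag{3.2}$$

*(ii) Given $\epsilon>0$, there is $\delta>0$ such that $\mathscr D(Q,P)\le\delta$ implies $\mathbb D(S(Q),S(P))\le\epsilon$.*

*(iii) If $\Phi$ is metrically regular at $x^*\in S(P)$ for $0$ with constant $\alpha$, then $x^*$ has a neighborhood $U$, independent of $Q$, such that*

$$d(x,S(P))\le\alpha\mathscr D(Q,P),\quad\forall x\in S(Q)\cap U. \tag{3.3}$$

*If the regularity is strong, then $U$ can be chosen so that*

$$\|x-x^*\|\le\alpha\mathscr D(Q,P),\quad\forall x\in S(Q)\cap U. \tag{3.4}$$

*Proof.* We apply Lemma 2.2 twice. First let $x\in S(Q)$. There is $y\in-\mathcal G(x)$ which is the $Q$-mean of a selection of $\Gamma(x,\cdot)$, and so for all $u$,

$$\langle u,y\rangle\le\mathbb E_Q[\sigma(\Gamma(x,\xi),u)]\le\mathbb E_P[\sigma(\Gamma(x,\xi),u)]+\mathscr D(Q,P)\|u\|.$$

The lemma gives $y\in\mathbb E_P[\Gamma(x,\xi)]+\mathscr D(Q,P)\mathcal B$. Hence

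$$d(0,\Phi(x))\le\mathscr D(Q,P),\quad\forall x\in S(Q). \tag{3.5}$$

Next suppose that $R(\epsilon)=0$ for some $\epsilon>0$. Then there are $x_k\in\mathcal X$, $y_k\in\mathbb E_P[\Gamma(x_k,\xi)]$ and $z_k\in\mathcal G(x_k)$ with $d(x_k,S(P))\ge\epsilon$ and $y_k+z_k\to0$. As $\mathcal X$ is compact and $\|y_k\|\le\mathbb E_P[\kappa]$, we may assume that $x_k\to x$ and $y_k\to y$. By (c), $-y\in\mathcal G(x)$. Fatou's lemma, with majorant $\|u\|\kappa$, and upper semi-continuity give

$$\langle u,y\rangle\le\limsup_{k\to\infty}\mathbb E_P[\sigma(\Gamma(x_k,\xi),u)]\le\mathbb E_P[\sigma(\Gamma(x,\xi),u)],\quad\forall u\in Y.$$

The lemma with $\delta=0$ yields $y\in\mathbb E_P[\Gamma(x,\xi)]$. Thus $x\in S(P)$, which contradicts $d(x_k,S(P))\ge\epsilon$. Therefore $R(\epsilon)>0$ for all $\epsilon>0$.

Parts (i) and (ii). By (3.5) and the definition of $R$,

$$R(t)>\mathscr D(Q,P)\quad\Longrightarrow\quad\mathbb D(S(Q),S(P))\le t. \tag{3.6}$$

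This proves (ii) with any $\delta\in(0,R(\epsilon))$. If $\mathscr D(Q,P)>0$, then (3.6) applies to every $t$ with $R(t)\ge c\,\mathscr D(Q,P)$. If $\mathscr D(Q,P)=0$, it applies to every $t>0$. In both cases (3.2) follows by taking the infimum over $t$. Finally, $R^{-1}(s)\le\epsilon$ whenever $s\le R(\epsilon)$, so $R^{-1}(s)\to0$ as $s\downarrow0$.

Part (iii). Inequality (2.1) with $y=0$, combined with (3.5), gives (3.3). Under strong regularity, $x^*$ is the only point of $S(P)$ within some distance $2\rho>0$ of $x^*$. Then $d(x,S(P))=\|x-x^*\|$ whenever $\|x-x^*\|\le\rho$, and shrinking $U$ gives (3.4). ∎

The proof does not depend on the remarks below, which compare the result with [5].

REMARK 3.2. The hypotheses of [5, Theorem 3.1] imply ours. Three of them were not used: upper semi-continuity of $\mathcal G$, nonemptiness of $S(Q)$, and $\operatorname{cl}S(P)\ne\mathcal X$. Dropping the first is useful, since the normal cone mapping of a disc is closed but not upper semi-continuous.

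Nothing is lost by taking $\mathscr D(Q,P)$ finite. If it is infinite, only (3.2) has content. Lemma 2.2 with $y=0$ and $\delta=\mathbb E_P[\kappa]$ shows that $\mathbb E_P[\Gamma(x,\xi)]\neq\emptyset$, so $d(0,\Phi(x))<\infty$ on $S(Q)$. Thus $R(t)=\infty$ implies $\mathbb D(S(Q),S(P))\le t$, which gives (3.2).

In part (iii), regularity refers to $\Phi$ as a mapping on $\mathcal X$, which is how it is used in [5, (3.14)]. Estimate (3.4) is stated in [5] for $x$ close to $\Phi^{-1}(0)$. This must mean close to the locally unique solution $x^*$, as the case $Q=P$ shows.

REMARK 3.3. Estimate (3.2) can fail for $c=1$. Take $\mathcal X=[0,2]$, $\Xi=[0,1]$, $\Gamma(x,\xi)=\{\min(x,1)-\xi\}$ and $\mathcal G\equiv\{0\}$. Let $P$ and $Q$ be the point masses at $0$ and $1$. Then $S(P)=\{0\}$, $S(Q)=[1,2]$, $\mathscr D(Q,P)=1$, and $R(t)=\min(t,1)$ on $[0,2]$. Hence $\mathbb D(S(Q),S(P))=2>1=R^{-1}(1)$.

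REMARK 3.4. The proof also covers the extension in [5, Remark 3.4]. There $Y=\mathbb R^m\times Z$ with $Z$ a Banach space, and $\Gamma=\Gamma_1\times\{\gamma\}$ with each $\gamma(x,\cdot)$ Bochner integrable. In Lemma 2.2, applied to $F=\Gamma(x,\cdot)$, let $u$, $w$ and the values of $v$ lie in the dual of $Y$. Construct a selection $\psi_1$ of $\Gamma_1(x,\cdot)$ from the first $m$ coordinates as before. For $u=(0,u_2)$, applying $\ell\le p$ at $(\pm\mathbf 1_Au,0)$ forces

$$\ell(\mathbf 1_Au,0)=\int_A\langle u_2,\gamma(x,\xi)\rangle\,dP.$$

So the selection $\psi=(\psi_1,\gamma(x,\cdot))$ satisfies (2.3), and the lemma follows. The only other use of finite dimension was to extract a convergent subsequence of $\{y_k\}$. This is still possible, because the $Z$-components $\mathbb E_P[\gamma(x_k,\xi)]$ converge by (b) and dominated convergence.
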